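\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bn}[1]{\|#1\|_{\circ}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{An $O(1/t^4)$ Smoothing and Cut Descent Algorithm for Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex clustering groups data by minimizing a strongly convex but nonsmooth objective. After $t$ passes over the data graph, the smoothing proximal gradient algorithm (Sproga) of Zhou, Du and Cai has objective error $O(1/t)$, and accelerated primal-dual methods have error $O(1/t^2)$. In this paper, we develop an algorithm whose error is $G^2/t^4$ after the work of $t$ passes, up to logarithmic factors, where $G$ is an explicit Lipschitz constant of the penalty. The result holds for every weighted graph, in every dimension, and with or without feature selection. It makes no assumption on the separation of the clusters. We also show that no method that only passes messages along edges can improve on $1/t^2$. Finally, a rate with an exponent larger than $4$, even for points in the plane, would improve on Krylov methods for a general class of sparse linear systems.
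\end{abstract}

\section{Introduction}
Finding groups of similar observations is often the first step in the study of a dataset. Convex clustering \cite{hocking,lindsten,chi} does this by giving each observation its own center and penalizing the distances between the centers of neighboring observations. Centers that coincide form a cluster. A second penalty can be added to discard uninformative features \cite{wang}. The resulting problem has a unique solution, and the main difficulty is the cost of computing it accurately.

For large datasets, one wants a running time that is nearly linear in the size of the data graph. Zhou, Du and Cai \cite{zhou} applied Nesterov's smoothing \cite{nessmooth} to obtain Sproga, and proved that its error after $t$ passes is $O(1/t)$. Strong convexity allows $O(1/t^2)$. The accelerated alternating minimization algorithm (AMA) \cite{chi} attains this rate for the dual objective, and the methods of \cite{nesgap,cp} attain it for the primal objective. To our knowledge, this is the best published worst-case rate at nearly linear cost per iteration. Other approaches need an additional assumption or more work. Linear convergence holds under an error bound \cite{ho}, but for the Euclidean norm that bound assumes that no edge is fused at the optimum. The rates of the semismooth Newton method \cite{sun} are asymptotic. Interior point methods \cite{xue} solve about $\sqrt m$ general linear systems on a graph with $m$ edges, and the method of Chin et al.\ \cite{chin} solves $\tO(m^{1/3}\epsilon^{-8/3})$ Laplacian systems for relative error $\epsilon$. The related multi-commodity flow algorithms \cite{sherman,cgs} take time proportional to $1/\epsilon$. Scalar data can be handled by maximum flow \cite{hochbaum,wice}, but this does not extend to Euclidean distances in two or more dimensions.

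In this paper, we improve the rate to $O(1/t^4)$ up to logarithmic factors, so that error $\epsilon$ costs time proportional to $\epsilon^{-1/4}$. We give each edge its own smoothing parameter and control these parameters with a logarithmic barrier. We show that each smoothed problem needs only a crude solution, provided that its gradient is small on every cut of the graph. We then develop an accelerated method that finds such a solution.

Several ingredients are taken from earlier work. The closest is the near-linear time minimum-cost flow algorithm of Wice \cite{wice}. It uses the cuts of a static congestion approximator \cite{rst,peng,lrw} as coordinates, stores tangents of the edge terms, and shifts the comparison point toward the previous iterate to bound the curvature. We use all three devices. Lazy updates triggered by thresholds are familiar from \cite{cklpps}, and greedy coordinate descent under $\ell_1$ strong convexity from \cite{nutini}. Our acceleration is the contracting proximal scheme of Doikov and Nesterov \cite{doikov}, run with a block version of the hyperbolic entropy \cite{ghai}. The new steps are the accelerated bound on the gradient (Theorem \ref{thm:grad}) and the estimate that turns it into the exponent $1/4$ (Lemma \ref{lem:stage}).

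\section{Methods}
\subsection{Convex Clustering Formulation}
Let $x_1,\dots,x_n\in\R^p$ be the columns of the data matrix $X$. Let $\mathcal E$ be a set of $m$ edges with weights $\omega_{ij}=\omega_{ji}>0$. We consider the sparse convex clustering problem \cite{wang,zhou}
\begin{equation}\label{eq:cc}
\min_{U\in\R^{p\times n}} f(U)=\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\lambda\sum_{(i,j)\in\mathcal E}\omega_{ij}\|u_i-u_j\|+\gamma\sum_{k=1}^p\nu_k\|a_k\|,
\end{equation}
where $u_i$ is the $i$th column of $U$, $a_k$ is its $k$th row, and $\lambda,\gamma,\nu_k\ge0$. Unmarked norms are Euclidean. The choice $\gamma=0$ gives ordinary convex clustering. Other fusion norms are treated in Appendix E.

We write $U$ and $X$ as vectors $u,x\in\R^{np}$, so that
\[
f(u)=\frac12\|u-x\|^2+\sum_{g\in\mathcal G}\|C_gu\|.
\]
Each nonzero penalty term is a group $g$. For an edge, $C_gu=\lambda\omega_{ij}(u_i-u_j)$ has dimension $d_g=p$. For a feature, $C_gu=\gamma\nu_ka_k$ has dimension $d_g=n$. We assume that $\mathcal G\neq\emptyset$, since otherwise $x$ is the solution. Let
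\[
\pi_g=\frac{d_g}{\sum_{g'\in\mathcal G}d_{g'}},\qquad M=np+\sum_{g\in\mathcal G}d_g\le p(m+2n).
\]
With the weighted degrees $\bar\omega_i=\sum_{j:(i,j)\in\mathcal E}\omega_{ij}$, define
\begin{equation}\label{eq:G}
G=\lambda\Bigl(\sum_{i=1}^n\bar\omega_i^2\Bigr)^{1/2}+\gamma\Bigl(\sum_{k=1}^p\nu_k^2\Bigr)^{1/2}.
\end{equation}
Let $u^*$ be the minimizer of $f$, and let $f^*=f(u^*)$. The triangle and Cauchy--Schwarz inequalities give the first of the following bounds, and strong convexity gives the second:
\begin{equation}\label{eq:basic}
\sum_{g\in\mathcal G}\|C_gw\|\le G\|w\|,\qquad \frac12\|u-u^*\|^2\le f(u)-f^*.
\end{equation}

We count operations on real numbers, including elementary functions, at unit cost. For a target error $\epsilon$, let $\Lambda\ge2$ be an upper bound on $n$, $p$, $\|X\|_F$, $1/\epsilon$, the nonzero numbers $\lambda\omega_{ij}$ and $\gamma\nu_k$, and the reciprocals of these nonzero numbers. The notation $\tO(\cdot)$ hides a fixed power of $\log\Lambda$.

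\subsection{Smoothing and Cut Descent Algorithm}\label{sec:alg}
We first smooth the penalty. Since $\|r\|=\inf_{s>0}\{\|r\|^2/(2s)+s/2\}$, we have $f(u)=\inf_{s>0}F(u,s)$ for the jointly convex function
\[
F(u,s)=\frac12\|u-x\|^2+\sum_{g\in\mathcal G}\Bigl(\frac{\|C_gu\|^2}{2s_g}+\frac{s_g}2\Bigr).
\]
The algorithm works in stages. A stage receives a pair $(u^0,s^0)$ and a parameter $\mu>0$. It adds a barrier in $s$ and does not let $s_g$ fall below $\ell_g=s_g^0/16$. This gives
\begin{equation}\label{eq:phi}
\phi_g(r)=\min_{s\ge\ell_g}\Bigl\{\frac{\|r\|^2}{2s}+\frac s2-\mu\pi_g\log s\Bigr\},\qquad
f_\mu(u)=\frac12\|u-x\|^2+\sum_{g\in\mathcal G}\phi_g(C_gu).
\end{equation}
As shown in Appendix A, $\phi_g$ is convex, its gradient is $(1/\ell_g)$-Lipschitz, and the minimum is attained at
\begin{equation}\label{eq:s}
s_g(r)=\max\Bigl\{\ell_g,\ \mu\pi_g+\sqrt{\mu^2\pi_g^2+\|r\|^2}\Bigr\}.
\end{equation}

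We next rescale the problem. Let $B\in\R^{M\times np}$ be obtained by stacking the identity matrix, which we call block $0$, and the blocks $C_g/\sqrt{\ell_g}$. Then $f_\mu(u)=\Psi(B(u-u^0))$, where
\begin{equation}\label{eq:Psi}
\Psi(y)=\frac12\|u^0+y_0-x\|^2+\sum_{g\in\mathcal G}\phi_g\bigl(C_gu^0+\sqrt{\ell_g}\,y_g\bigr).
\end{equation}
Every row of $B$ is a multiple of one coordinate or of a difference of two coordinates. Therefore $B$ is the weighted incidence matrix of a connected graph, with the column of one extra ground vertex deleted. This graph has $M$ edges, and its other vertices are the $np$ entries of $U$.

The following definitions apply to any such matrix $B$ whose $M$ rows are partitioned into blocks of sizes $d_g$. Let $\V$ be the range of $B$, and let
\[
\bn{y}=\sum_g\sqrt{d_g}\,\|y_g\|,
\]
where the sum is over all blocks. Note that $\|y\|\le\|y\|_1\le\bn{y}$. A function $Q(y)=\sum_gq_g(y_g)$ is \emph{blockwise $L$-smooth} if each $q_g$ is convex and has an $L$-Lipschitz gradient that can be computed in $O(d_g)$ time. A point $y\in\V$ is \emph{$\tau$-stationary} for $Q$ if
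\[
\ip{\nabla Q(y)}{v}\le\tau\bn{v}\qquad\text{for all }v\in\V.
\]
The function in \eqref{eq:Psi} is blockwise $1$-smooth. Algorithm \ref{alg:main} finds a stationary point of it in each stage.

\begin{algorithm}[ht]
\caption{Smoothing and cut descent for convex clustering}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $X$, $\lambda$, $\gamma$, $\{\omega_{ij}\}$, $\{\nu_k\}$, $\epsilon$
\STATE $\mu=\|x\|^2/2$, $u=0$, $s_g=\mu\pi_g$ for all $g\in\mathcal G$
\WHILE{$4\mu>\epsilon$}
\STATE $\mu\leftarrow\mu/2$, $(u^0,s^0)\leftarrow(u,s)$, $\ell_g\leftarrow s_g^0/16$
\STATE $\tau\leftarrow\sqrt{\mu/M}\,\big/\,\bigl[64\bigl(1+(G^2/\mu)^{1/4}\bigr)\bigr]$
\STATE find a $\tau$-stationary point $y$ of \eqref{eq:Psi} by Algorithm \ref{alg:acc} with $\Delta=10\mu$
\STATE $u\leftarrow u^0+y_0$, and $s_g\leftarrow s_g(C_gu)$ by \eqref{eq:s}
\ENDWHILE
\RETURN $u$
\end{algorithmic}
\end{algorithm}

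Stationary points are found by \emph{cut descent}, a greedy method that repeatedly shifts all vertices on one side of a cut by a common amount. Appendix C specifies the method and shows that it costs $\tO(M+\Delta/\tau^2)$ when the initial objective gap is at most $\Delta$. To accelerate it, we choose an integer $T\ge1$ and use the regularizer
\begin{equation}\label{eq:h}
h(y)=T^2\sum_gd_g\,\chi(r_g(y)),\qquad r_g(y)=\frac{\|y_g\|}{T\sqrt{d_g}},\qquad\chi(r)=\int_0^r\arsinh(t)\,dt.
\end{equation}
Its Bregman divergence is $D(a,b)=h(a)-h(b)-\ip{\nabla h(b)}{a-b}$. The function $h$ is nearly quadratic near the origin, but its gradient grows only logarithmically. Hence a few very large blocks cannot spoil stationarity.

\begin{algorithm}[ht]
\caption{Accelerated cut descent}\label{alg:acc}
\begin{algorithmic}[1]
\REQUIRE $B$, a blockwise $1$-smooth $\Psi$, a bound $\Delta\ge\Psi(0)-\inf_\V\Psi$, $\tau$
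\STATE $c=\sqrt{\Delta/M}$; replace $\Psi(y)$ by $\Psi(cy)/c^2$ and $\tau$ by $\tau/c$
\STATE $T=\lceil(1+\arsinh(7M))/\tau\rceil$, $\theta=1/T$, $R=T^2M$, $y^0=z^0=0$
\STATE construct the cuts of Lemma \ref{lem:cuts}
\FOR{$t=0,1,\dots,\lceil T\log(8R)\rceil-1$}
\STATE $Q_t(z)=T^2\Psi\bigl((1-\theta)y^t+\theta z\bigr)+\theta h(z)+(1-\theta)D(z,z^t)$
\STATE starting at $z=0$, run cut descent on $Q_t$ with tolerances $T,T/2,T/4,\dots$ in turn, ending with the first that is at most $1/(64R)$; call the result $z^{t+1}$
\STATE $y^{t+1}=(1-\theta)y^t+\theta z^{t+1}$
\ENDFOR
\RETURN $c$ times the last iterate $y^{t+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence rate and time complexity}
Our main result is the following theorem.

\begin{theorem}\label{thm:main}
For every instance of \eqref{eq:cc} and every $\epsilon>0$, with probability at least $1-1/\Lambda$, Algorithm \ref{alg:main} returns a point $U$ with $f(U)-f^*\le\epsilon$ in time
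\begin{equation}\label{eq:time}
\tO\Bigl(p(m+n)\bigl(1+(G^2/\epsilon)^{1/4}\bigr)\Bigr).
\end{equation}
In particular, for any $t\ge1$, the choice $\epsilon=G^2/t^4$ gives, in time $\tO(p(m+n)\,t)$,
\[
f(U)-f^*\le\frac{G^2}{t^4},\qquad\|U-U^*\|_F\le\frac{\sqrt2\,G}{t^2}.
\]
\end{theorem}

The proof is in Appendix B. It uses the following guarantee for Algorithm \ref{alg:acc}, which is proved in Appendices C and D.

\begin{theorem}\label{thm:grad}
Let $B$ and $\V$ be as in Section \ref{sec:alg}, and let $\Psi$ be blockwise $1$-smooth with $\Psi(0)-\inf_\V\Psi\le\Delta$. Suppose that $M$, $\sqrt\Delta/\tau$, the edge weights and their reciprocals are at most $\Lambda^{O(1)}$. With probability at least $1-\Lambda^{-10}$, Algorithm \ref{alg:acc} returns a $\tau$-stationary point of $\Psi$ in time $\tO(M+\sqrt{M\Delta}/\tau)$.
\end{theorem}

Table \ref{tab} compares the bounds for a $K$-regular graph with unit weights and $\gamma=0$, where $G=\lambda K\sqrt n$. One pass costs $O(p(m+n))$ operations. The number of passes is reduced to the square root of the number needed by the accelerated methods.

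\begin{table}[ht]
\centering
\caption{\textbf{Number of passes that guarantees error $\epsilon\le G^2$.}}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Algorithm & Passes & Rate\\\hline
Sproga \cite[Theorem 1]{zhou} & $O(G\sqrt n\,\|U^*\|_F/\epsilon)$ & $1/t$\\\hline
Accelerated primal-dual methods \cite{nesgap,cp} & $O(G/\sqrt\epsilon)$ & $1/t^2$\\\hline
Algorithm \ref{alg:main} & $\tO\bigl((G/\sqrt\epsilon)^{1/2}\bigr)$ & $1/t^4$\\\hline
\end{tabular}
\end{table}

Algorithm \ref{alg:main} needs $\tO(p(m+n))$ memory, which is more than the $O(np+m)$ of Sproga. Its logarithmic factors are large, and we make no claim about its speed in practice.

\subsection{Parameter selection}
The algorithm has no smoothing parameter to tune. It uses only $\epsilon$ and the constant $G$, which is computed from \eqref{eq:G}.

The second term of $G$ does not appear in the bounds for first-order methods, which treat the feature penalty by a proximal step. This term can always be made at most $\|X\|_F$. Indeed, let $X_{k\cdot}$ be the $k$th row of $X$, and suppose that $\gamma\nu_k\ge\|X_{k\cdot}\|$. Then $a_k=0$ minimizes $\frac12\|a_k-X_{k\cdot}\|^2+\gamma\nu_k\|a_k\|$, and setting $a_k=0$ does not increase the fusion penalty. Such a feature can be deleted in advance. If $G_0$ denotes the first term of $G$, then $(G^2/\epsilon)^{1/4}$ is below $G_0/\sqrt\epsilon$ as soon as $\epsilon<G_0^4/G^2$.

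\section{Limits on Further Improvement}
We first show that nonlocal operations, such as moves along cuts, are necessary. Call a method \emph{$t$-local} if its output $u_i$ depends on the data only through the points within graph distance $t$ of $i$. It may depend arbitrarily on the graph, the parameters and random bits. For $\gamma=0$ and preset step sizes, $t$ iterations of Sproga, of AMA, or of the accelerated methods above are $O(t)$-local.

\begin{proposition}\label{prop:local}
For every $t$ and every $t$-local method, there is an instance with $p=1$ and $\gamma=0$ on which the expected objective error is at least $G^2/(64(t+1)^2)$.
\end{proposition}

We next relate the exponent $1/4$ to linear systems. Let $A\in\{0,\pm1\}^{N\times N}$ have between one and three nonzero entries in each row and at most three in each column. Let $b\in[-1,1]^N$ and $\rho\ge1$, and suppose that $Az=b$ has a solution with $\|z^*\|_\infty\le\rho$. Consider the task
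\begin{equation}\label{eq:ls}
\text{find $z$ such that }\|Az-b\|_1\le N/10.
\end{equation}
After $t$ steps, Krylov methods for the normal equations have Euclidean residual $O(\|A\|\|z^*\|/t)$. They therefore solve \eqref{eq:ls} in time $O(N\rho)$.

\begin{proposition}\label{prop:ls}
Task \eqref{eq:ls} reduces in $O(N)$ time to solving one instance of \eqref{eq:cc} to error $\epsilon$, where $p=2$, $\gamma=0$, $n+m=O(N)$, the weights are $1$, the degrees are bounded, and $G^2/\epsilon=O(\rho^4)$. Hence, if \eqref{eq:time} held with an exponent $c\in[0,1/4)$ in place of $1/4$, then \eqref{eq:ls} could be solved in time $\tO(N\rho^{4c})$.
\end{proposition}

Both propositions are proved in Appendix F. We know of no algorithm that solves \eqref{eq:ls} in time $\tO(N\rho^{1-\Omega(1)})$, and Krylov methods are optimal for the Euclidean residual when the matrix is accessed through matrix-vector products \cite{nemirovsky,dem}. Proposition \ref{prop:ls} is therefore evidence that the exponent $1/4$ is the right one. It is not an unconditional lower bound.

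\section{Conclusion}
We have shown that sparse convex clustering can be solved to error $\epsilon$ in nearly linear time multiplied by $1+(G^2/\epsilon)^{1/4}$. This improves the $O(1/t)$ rate of Sproga and the $O(1/t^2)$ rate of accelerated methods to $O(1/t^4)$, up to logarithmic factors. Local methods cannot attain this rate, and a better exponent would give faster algorithms for sparse linear systems. It remains to find a practical implementation and to treat the $\ell_\infty$ fusion norm.

\appendix
\section*{Appendix A: Derivation of the gradient Lipschitz constant}
The expression minimized in \eqref{eq:phi} is jointly convex in $(r,s)$, so $\phi_g$ is convex. Its derivative in $s$ has the sign of $s^2-2\mu\pi_gs-\|r\|^2$, which gives \eqref{eq:s}. Using $s=s_g(r)\ge\ell_g$ as a candidate in the definition of $\phi_g(r')$, we obtain
\[
\phi_g(r')\le\phi_g(r)+\frac{\ip{r}{r'-r}}{s_g(r)}+\frac{\|r'-r\|^2}{2\ell_g}.
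\]
A convex function with such an upper bound at every point is differentiable, and its gradient is $(1/\ell_g)$-Lipschitz. Here $\nabla\phi_g(r)=r/s_g(r)$. In particular, $\nabla f_\mu(u)=\nabla_uF(u,s)$ when $s_g=s_g(C_gu)$ for all $g$.

\section*{Appendix B: Proof of Theorem \ref{thm:main}}
In this appendix, sums are over $g\in\mathcal G$. Let $\Gamma(u,s)=F(u,s)-f^*$. Then $\Gamma(u,s)\ge f(u)-f^*$ and $\inf\Gamma=0$. We call a pair $(u,s)$ \emph{$\mu$-centered} if
\begin{equation}\label{eq:centered}
\Gamma(u,s)+\mu\sum_g\pi_g\frac{\sigma_g}{s_g}\le2\Gamma(v,\sigma)+4\mu\qquad\text{for all $v$ and all $\sigma>0$.}
\end{equation}
Taking the infimum of the right side shows that a $\mu$-centered pair has $\Gamma(u,s)\le4\mu$.

\begin{lemma}\label{lem:stage}
Suppose that a stage with parameter $\mu$ starts from a $2\mu$-centered pair $(u^0,s^0)$. Then $\Psi(0)-\inf_\V\Psi\le10\mu$. If $y$ is $\tau$-stationary for the value of $\tau$ on line 4 of Algorithm \ref{alg:main}, then the pair $(u,s)$ on line 6 is $\mu$-centered.
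\end{lemma}

\begin{proof}
By hypothesis, for all $(v,\sigma)$,
\begin{equation}\label{eq:old}
\Gamma(u^0,s^0)\le8\mu,\qquad\sum_g\pi_g\frac{\sigma_g}{s^0_g}\le\frac{\Gamma(v,\sigma)}\mu+4.
\end{equation}
Letting $\sigma_g$ decrease to $\|C_gv\|$ gives
\begin{equation}\label{eq:old2}
\sum_g\pi_g\frac{\|C_gv\|}{s_g^0}\le\frac{f(v)-f^*}\mu+4\qquad\text{for all }v.
\end{equation}

For the first claim, fix $v$ and let $\sigma_g=s_g(C_gv)$. Since $s_g^0\ge\ell_g$ and $\sum_g\pi_g=1$, Jensen's inequality and \eqref{eq:old} give
\begin{align*}
f_\mu(u^0)-f_\mu(v)&\le\Gamma(u^0,s^0)-\Gamma(v,\sigma)+\mu\sum_g\pi_g\log\frac{\sigma_g}{s_g^0}\\
&\le8\mu-\Gamma(v,\sigma)+\mu\log\Bigl(4+\frac{\Gamma(v,\sigma)}\mu\Bigr)\le(8+\log4)\mu\le10\mu.
\end{align*}

For the second claim, fix any $(v,\sigma)$ with $\sigma>0$, and define
\[
(\tilde v,\tilde\sigma)=\tfrac{15}{16}(v,\sigma)+\tfrac1{16}(u^0,s^0),\qquad w=u-\tilde v.
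\]
Write $\Gamma_1=\Gamma(u,s)$, $\tilde\Gamma=\Gamma(\tilde v,\tilde\sigma)$ and $E=\Gamma_1+\tilde\Gamma+8\mu$. By convexity and \eqref{eq:old}, we have $\tilde\Gamma\le\Gamma(v,\sigma)+\mu/2$. Since $\tilde\sigma_g\ge\ell_g$, the optimality of $s_g$ in \eqref{eq:phi} gives
\[
\Bigl(\frac{\partial F}{\partial s_g}(u,s)-\frac{\mu\pi_g}{s_g}\Bigr)(\tilde\sigma_g-s_g)\ge0.
\]
We combine this with the tangent inequality for $F$ at $(u,s)$ and with Appendix A. The result is
\begin{equation}\label{eq:tangent}
\Gamma_1+\mu\sum_g\pi_g\frac{\tilde\sigma_g}{s_g}\le\tilde\Gamma+\mu+\ip{\nabla f_\mu(u)}{w}\le\tilde\Gamma+\mu+\tau\bn{Bw}.
\end{equation}
The last step is stationarity, because $\ip{\nabla f_\mu(u)}{w}=\ip{\nabla\Psi(y)}{Bw}$.

We now bound $\bn{Bw}$. Applying \eqref{eq:basic} and \eqref{eq:old2} to both $u$ and $\tilde v$ gives
\[
\|w\|\le\sqrt{2\Gamma_1}+\sqrt{2\tilde\Gamma}\le2\sqrt E,\qquad\sum_g\|C_gw\|\le2G\sqrt E,\qquad\sum_g\pi_g\frac{\|C_gw\|}{s_g^0}\le\frac E\mu.
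\]
We have $np\le M$ and $d_g/\ell_g\le16M\pi_g/s_g^0$. Therefore, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
\frac{\bn{Bw}}{\sqrt M}\le\|w\|+4\sum_g\sqrt{\frac{\pi_g}{s_g^0}}\,\|C_gw\|\le2\sqrt E+4\sqrt{\frac{2G}\mu}\,E^{3/4}\le\frac{4E}{\sqrt\mu}\Bigl(1+\Bigl(\frac{G^2}\mu\Bigr)^{1/4}\Bigr),
\end{equation}
where the last step uses $E\ge8\mu$. Hence $\tau\bn{Bw}\le E/16$. Substituting this and $\tilde\sigma_g\ge\frac{15}{16}\sigma_g$ into \eqref{eq:tangent}, we obtain
\[
\frac{15}{16}\Bigl(\Gamma_1+\mu\sum_g\pi_g\frac{\sigma_g}{s_g}\Bigr)\le\frac{17}{16}\tilde\Gamma+\frac32\mu\le\frac{17}{16}\Gamma(v,\sigma)+\frac{65}{32}\mu.
\]
This implies \eqref{eq:centered}.
\end{proof}

We can now prove the theorem. Let $\mu_0=\|x\|^2/2=f(0)\ge f^*$. If $4\mu_0\le\epsilon$, the output $0$ is correct. Otherwise the initial pair is $\mu_0$-centered, because the left side of \eqref{eq:centered} equals
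\[
\tfrac32\mu_0-f^*+\sum_g\sigma_g\le\tfrac32\mu_0-f^*+2F(v,\sigma)\le2\Gamma(v,\sigma)+\tfrac52\mu_0.
\]
By Lemma \ref{lem:stage} and Theorem \ref{thm:grad}, each stage produces a $\mu$-centered pair. At termination, $f(u)-f^*\le4\mu\le\epsilon$.

There are $O(\log\Lambda)$ stages, and each has $\mu>\epsilon/8$. The pairs satisfy $\mu\pi_g\le s_g\le2F(u,s)\le10\mu_0$, so the size conditions of Theorem \ref{thm:grad} hold. The cost of a stage is
\[
\tO\bigl(M+\sqrt{M\mu}/\tau\bigr)=\tO\bigl(M(1+(G^2/\epsilon)^{1/4})\bigr).
\]
A union bound over the stages gives the stated probability. The bound on $\|U-U^*\|_F$ follows from \eqref{eq:basic}. \qed

\section*{Appendix C: The cut descent method}
We use the nearly linear time construction of congestion approximators \cite{rst,peng,lrw}, in the dual form given in \cite[Lemma 3.2]{wice}. It is the only source of randomness in the algorithm.

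\begin{lemma}[\cite{wice}]\label{lem:cuts}
Consider a connected graph with $M\le\Lambda^{O(1)}$ edges and weights $w_e\in[\Lambda^{-O(1)},\Lambda^{O(1)}]$. In $\tO(M)$ time one can compute numbers $H,\alpha=\tO(1)$ and vertex sets $S_i$ with cut weights $W_i>0$. Each edge crosses at most $H$ of the cuts, and these are listed together with the endpoint that lies in $S_i$. With probability at least $1-\Lambda^{-10}$, every function $\varphi$ on the vertices can be written as a constant plus $\sum_ic_i\mathbf 1_{S_i}/W_i$, where
\[
\sum_i|c_i|\le\alpha\sum_{e=(j,j')}w_e|\varphi_j-\varphi_{j'}|.
\]
\end{lemma}

The cited statement is for dyadic weights. Rounding our weights down to powers of two only doubles $\alpha$.

Let $b_i\in\V$ be the vector of weighted edge differences of $\mathbf 1_{S_i}/W_i$. Then $\|b_i\|_1=1$, and each coordinate lies in the support of at most $H$ of these vectors. On the event of Lemma \ref{lem:cuts}, which we assume from now on,
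\begin{equation}\label{eq:dict}
\ip{\xi}{v}\le\alpha\,\|v\|_1\max_i|\ip{\xi}{b_i}|\qquad\text{for all }\xi\in\R^M,\ v\in\V.
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $Q=\sum_gq_g$ be blockwise $2$-smooth, and let $y^{\rm in}\in\V$ satisfy $Q(y^{\rm in})-\inf_\V Q\le\Delta$. Cut descent with tolerance $\tau$ returns a $\tau$-stationary point $y$ with $Q(y)\le Q(y^{\rm in})$ in time $\tO(M+\Delta/\tau^2)$. It does not need to know $\Delta$.
\end{lemma}

\begin{proof}
Let $\delta=\tau/(\alpha+7)$ and $\eta=\delta/(12H)$. The current point $y=y^{\rm in}+\sum_ic_ib_i$ is stored through the coefficients $c_i$, which start at zero. We also store an approximate copy $\tilde y$ and an anchor $\bar y$, both initially equal to $y^{\rm in}$. We maintain the vector
\[
\xi_g=\nabla q_g(\bar y_g)+4(\tilde y_g-\bar y_g)
\]
and all the numbers $\ip{\xi}{b_i}$ and $\|\tilde y_g-\bar y_g\|^2$. To \emph{refresh} coordinate $j$ is to set $\tilde y_j=y_j$ and update these quantities, which takes $O(H)$ time. For each nonzero entry $b_{ij}$ of $b_i$, let its \emph{period} $k_{ij}$ be the largest power of two that is at most $1/|b_{ij}|$. The entries of each $b_i$ are stored in lists by period.

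Cut descent applies the following two operations, in any order, until neither is available.
\begin{itemize}
\item \emph{Step.} If $|\ip{\xi}{b_i}|>\delta$, subtract $\eta\,\mathrm{sign}\ip{\xi}{b_i}$ from $c_i$. If this is the $r$th step along $b_i$, refresh every $j$ for which $k_{ij}$ divides $r$.
\item \emph{Reset.} If $\|\tilde y_g-\bar y_g\|>\delta\sqrt{d_g}$, set $\tilde y_g=\bar y_g=y_g$ and update the maintained quantities.
\end{itemize}
The available operations are kept in a list, which is updated whenever a maintained number changes.

Since the last refresh of $j$, fewer than $k_{ij}$ steps have been taken along $b_i$. They have moved $y_j$ by at most $k_{ij}|b_{ij}|\eta\le\eta$. Therefore, between operations,
\begin{equation}\label{eq:stale}
\|y-\tilde y\|_\infty\le H\eta=\delta/12.
\end{equation}
The first $r$ steps along $b_i$ cause $\sum_j\lfloor r/k_{ij}\rfloor\le2r\|b_i\|_1=2r$ refreshes. Thus a step has amortized cost $O(H)$. A reset costs $O(Hd_g)$.

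To count the operations, consider the model
\[
\widehat Q(y)=\sum_g\Bigl(q_g(\bar y_g)+\ip{\nabla q_g(\bar y_g)}{y_g-\bar y_g}+2\|y_g-\bar y_g\|^2\Bigr).
\]
By $2$-smoothness, its $g$th term is at least $q_g(y_g)+\|y_g-\bar y_g\|^2$. Its gradient is $\xi+4(y-\tilde y)$. By \eqref{eq:stale} and $\|b_i\|\le\|b_i\|_1=1$, a step decreases the model by at least
\[
\eta(\delta-\delta/3)-2\eta^2\ge\frac{\eta\delta}2=\frac{\delta^2}{24H}.
\]
Before a reset, \eqref{eq:stale} gives $\|y_g-\bar y_g\|\ge\frac{11}{12}\delta\sqrt{d_g}$. After it, the $g$th term equals $q_g(y_g)$. A reset therefore decreases the model by at least $\delta^2d_g/2$. The model starts at $Q(y^{\rm in})$ and is always at least $Q(y)$. Hence $Q(y)\le Q(y^{\rm in})$, and the total time is $\tO(M)+O(H^2\Delta/\delta^2)$.

At termination, $|\ip{\xi}{b_i}|\le\delta$ for all $i$, and for all $g$,
\[
\|\nabla q_g(y_g)-\xi_g\|\le2\|y_g-\bar y_g\|+4\|\tilde y_g-\bar y_g\|\le7\delta\sqrt{d_g}.
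\]
Together with \eqref{eq:dict}, this gives $\ip{\nabla Q(y)}{v}\le(\alpha+7)\delta\bn{v}=\tau\bn{v}$ for all $v\in\V$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{thm:grad}}
The rescaling on line 1 of Algorithm \ref{alg:acc} preserves $1$-smoothness and maps stationary points to stationary points. After adding a constant to $\Psi$, we may therefore assume that $\inf_\V\Psi=0$ and $\Psi(0)\le M$. It suffices to prove that the last iterate is $\tau$-stationary and that the running time is $\tO(MT)$.

\paragraph{The regularizer.}
Write $[y]=\bn{y}/(TM)$, so that $\sum_gd_gr_g(y)=M[y]$. On block $g$, the Hessian of $h$ has radial eigenvalue $\chi''(r_g)=(1+r_g^2)^{-1/2}$ and tangential eigenvalues $\chi'(r_g)/r_g$. All of these lie in $[1/(1+r_g),1]$. Thus $h$ is blockwise $1$-smooth, and
\[
D(a,b)\ge\sum_g\frac{\|a_g-b_g\|^2}{2(1+r_g(a)+r_g(b))}.
\]
By the Cauchy--Schwarz inequality and $R=T^2M$,
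\begin{equation}\label{eq:pinsker}
[a-b]^2\le2\bigl(1+[a]+[b]\bigr)D(a,b)/R.
\end{equation}
Put $e=[a-b]$, $d=D(a,b)/R$ and $r=\min\{[a],[b]\}$. Then $e^2\le2d(1+2r+e)$, so $e\le2d+\sqrt{2d(1+2r)}$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:bounded}
[a-b]\le3D(a,b)/R+\min\{[a],[b]\}+1.
\end{equation}
We also have $D(y,0)=h(y)$. Since $r\chi'(r)-\chi(r)=\sqrt{1+r^2}-1\le r$, we have $D(0,y)\le R[y]$.

\paragraph{The outer iterations.}
Let $P=\Psi+h/T^2$. Let $y^*$ minimize $P$ on $\V$, and let $P^*=P(y^*)\le M$. Then $h(y^*)\le R$, so $[y^*]\le4$ by \eqref{eq:bounded}. Define
\[
V(y,z)=\frac{T^2(P(y)-P^*)+D(y^*,z)}R,\qquad V_t=V(y^t,z^t).
\]
Initially, $V_0=T^2(\Psi(0)-\Psi(y^*))/R\le1$.

The function $Q_t$ is blockwise $2$-smooth, and $Q_t-h$ is convex. Let $z$ be $\kappa$-stationary for $Q_t$, where $0\le\kappa\le1/8$, and let $y=(1-\theta)y^t+\theta z$. Convexity of $Q_t-h$ gives the first of the following inequalities. Convexity of $\Psi$ gives the second, and convexity of $h$ gives the third:
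\begin{align*}
Q_t(z)+D(y^*,z)&\le Q_t(y^*)+\kappa\bn{z-y^*},\\
Q_t(y^*)&\le(1-\theta)T^2\Psi(y^t)+\theta T^2P^*+(1-\theta)D(y^*,z^t),\\
Q_t(z)&\ge T^2P(y)-(1-\theta)h(y^t).
\end{align*}
We combine them, divide by $R$, and apply \eqref{eq:bounded} to obtain
\begin{equation}\label{eq:rec}
V(y,z)\le(1-\theta)V_t+\kappa\theta[z-y^*]\le(1-\theta)V_t+\kappa\theta\bigl(3V(y,z)+5\bigr).
\end{equation}
If $V_t\le1$, then $(1-3\kappa\theta)V(y,z)\le1-\theta+5\kappa\theta\le1-3\kappa\theta$, and hence $V(y,z)\le1$. By induction, $V_t\le1$ for all $t$. Taking $\kappa=1/(64R)$ in \eqref{eq:rec} now gives $V_{t+1}\le(1-\theta)V_t+\theta/(8R)$, and so
\[
V_t\le e^{-t/T}+\frac1{8R}.
\]
We also record three consequences of $V_t\le1$ and \eqref{eq:bounded}:
\begin{equation}\label{eq:sizes}
P(y^t)\le2M,\qquad[y^t]\le7,\qquad[z^t]\le12.
\end{equation}

\paragraph{The output.}
The last iterate $y$ satisfies $P(y)-P^*\le M/(4R)=1/(4T^2)$. The gradient of $P$ is $2$-Lipschitz, so the orthogonal projection of $\nabla P(y)$ onto $\V$ has norm at most $\sqrt{4(P(y)-P^*)}\le1/T$. Hence $y$ is $(1/T)$-stationary for $P$. By \eqref{eq:sizes}, $r_g(y)\le7M$ for every $g$. The $g$th block of $\nabla h(y)/T^2$ therefore has norm at most $\sqrt{d_g}\arsinh(7M)/T$. It follows that $y$ is stationary for $\Psi$ with tolerance $(1+\arsinh(7M))/T\le\tau$.

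\paragraph{The cost of an iteration.}
Let $z^\sharp$ minimize $Q_t$ on $\V$. The case $\kappa=0$ of \eqref{eq:rec} gives $D(y^*,z^\sharp)\le R$, and so $[z^\sharp]\le12$. We have $Q_t\ge0$ on $\V$. By \eqref{eq:sizes},
\[
Q_t(0)\le T^2\max\{\Psi(y^t),\Psi(0)\}+D(0,z^t)\le14R.
\]
Each run of cut descent on line 6 ends at a point $z$ with $Q_t(z)\le Q_t(0)$. Put $\Delta_z=Q_t(z)-Q_t(z^\sharp)$. Then $D(z,z^\sharp)\le\Delta_z\le14R$, and \eqref{eq:bounded} gives $[z]\le67$. If the tolerance of the run was $\kappa$, then convexity and \eqref{eq:pinsker} give
\[
\Delta_z\le\kappa\bn{z-z^\sharp}\le\kappa TM\sqrt{160\Delta_z/R},\qquad\text{that is,}\qquad\Delta_z\le160M\kappa^2.
\]
The first run has tolerance $T$ and initial gap at most $14MT^2$. Thus every run with tolerance $\kappa$ has initial gap at most $640M\kappa^2$, and it costs $\tO(M)$ by Lemma \ref{lem:greedy}. There are $O(\log(2TR))$ runs in each of the $\lceil T\log(8R)\rceil$ iterations. The total time is $\tO(MT)$. \qed

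\section*{Appendix E: The algorithm for the $\ell_q$-norm}
Suppose that the fusion penalty in \eqref{eq:cc} uses $\|u_i-u_j\|_q$.

For $q=1$, we make each coordinate of each edge a group of size one. The first inequality in \eqref{eq:basic} then holds once the first term of $G$ is multiplied by $\sqrt p$. Theorem \ref{thm:main} holds with this value of $G$ and the same proof.

For $2<q<\infty$, let $\beta=p^{1/2-1/q}$ and $L=(q-1)\beta^2$. For an edge group, divide $C_g$ by $\beta$ and use the norm $\|r\|_{(g)}=\beta\|r\|_q\ge\|r\|$. For a feature group, let $\|r\|_{(g)}=\|r\|$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$ \cite[Chapter 5]{beck}, and $\|\cdot\|_q\le\|\cdot\|$. Therefore $\frac12\|\cdot\|_{(g)}^2$ has an $L$-Lipschitz gradient in the Euclidean norm. Moreover, $\sum_g\|C_gw\|_{(g)}\le G\|w\|$ with $G$ as in \eqref{eq:G}.

We use $\|\cdot\|_{(g)}$ in $F$, \eqref{eq:phi} and \eqref{eq:s}. The argument of Appendix A shows that $\nabla\phi_g$ is $(L/\ell_g)$-Lipschitz, so we replace $\ell_g$ by $\ell_g/L$ in $B$ and in the scaling of $y_g$ in \eqref{eq:Psi}. Since $\|C_gw\|\le\|C_gw\|_{(g)}$, the only change in Appendix B is a factor $\sqrt L$ in the upper bounds of \eqref{eq:key}. We divide $\tau$ by $\sqrt L$ to compensate. Theorem \ref{thm:main} then holds with the running time multiplied by $\sqrt{q-1}\,p^{1/2-1/q}$, provided that $\Lambda\ge q$. This argument does not cover $q=\infty$.

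\section*{Appendix F: Proofs of Propositions \ref{prop:local} and \ref{prop:ls}}
\begin{proof}[Proof of Proposition \ref{prop:local}]
Take a path with $n=2t+2$ vertices, unit weights and $\lambda=1$, so that $G^2\le4n$. Let $x=\pm(1,0,\dots,0)$ with a uniformly random sign. The solution is $u^*=\pm(1/n,\dots,1/n)$, as certified by the subgradient $\pm(1-i/n)$ of $|u_i-u_{i+1}|$ on each edge. The last $n/2$ vertices are at distance more than $t$ from the first, so their outputs are independent of the sign. Each of them has expected squared error at least $1/n^2$. By \eqref{eq:basic}, the expected objective error is at least $1/(4n)\ge G^2/(16n^2)$. This bound holds for at least one of the two signs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
Divide $b$ and $z^*$ by $\rho$. Then $\|z^*\|_\infty\le1$ and $\|b\|_\infty\le1/\rho$, and we need a residual of at most $N/(10\rho)$.

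We first express the system through points in the plane, following the idea of Kyng and Zhang \cite{kz}. For each variable $z_j$, introduce $\xi_j=(\xi_j^1,\xi_j^2)$ and the equation $\xi_j^1-\xi_j^2=0$. Write each row as $\alpha_1z_i+\alpha_2z_j+\alpha_3z_l=\beta$ with $\alpha_2\ne0$, where an absent term has coefficient zero and index $j$. For this row, introduce $\zeta,\psi\in\R^2$ and the equations
\begin{gather*}
\zeta^1=\xi_i^1,\qquad\zeta^2=\xi_j^2,\qquad\psi^1=\xi_l^1,\\
(\alpha_1+\alpha_3)\psi^1+\alpha_2\psi^2=0,\qquad\alpha_1(\zeta^1-\psi^1)+\alpha_2(\zeta^2-\psi^2)=\beta.
\end{gather*}
The last two add up to $\alpha_1\zeta^1+\alpha_2\zeta^2+\alpha_3\psi^1=\beta$. The vector $z^*$ gives a solution in which every planar unknown has norm at most $3$. Conversely, for any values of the unknowns, $z_j=\xi_j^1$ has an $\ell_1$ residual bounded by a constant times the total residual of these equations.

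Each equation has the form $\ip{a}{\xi}=0$ or $\ip{a}{\xi-\xi'}=\beta$, with $1\le\|a\|\le3$. Write each unknown as a difference $\xi=\xi_+-\xi_-$ of two points. Replace an equation of the first form by $\ip{a}{\xi_+-\xi_-}=0$. Replace one of the second form by $\ip{a}{\xi_+-\xi'_+}=\beta$ and $\ip{a}{\xi_--\xi'_-}=0$. After normalization, we have $O(N)$ \emph{links}
\[
\ip{a}{u_i-u_j}=\beta,\qquad\|a\|=1,\quad|\beta|\le1/\rho,
\]
and each point is in $O(1)$ links. Taking every $\xi_-=0$ shows that the links have a solution $(w_i)$ with $\|w_i\|\le3$. The residual of $Az=b$ is at most a constant times the total residual of the links.

We now build the clustering instance. Let $L\ge6$ be a constant, and let $\lambda=L^3\rho^2$. For each link, choose a unit vector $e\perp a$, and let $e'$ be the unit vector in the direction $Le+\beta a$. Add a new point $l$, an edge $(l,i)$ labeled $e$, and an edge $(l,j)$ labeled $e'$. Let $U^0$ place each old point at $0$ and each new point at its vector $Le$. For an edge, let $r$ be its new endpoint minus its old endpoint in $U$, and let $e_r$ be its label. Define $Y$ by $\ip{Y}{U}=\sum_{\rm edges}\ip{e_r}{r}$, and set $X=U^0+\lambda Y$. Up to an additive constant,
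\begin{equation}\label{eq:gadget}
f(U)=\frac12\|U-U^0\|_F^2+\lambda\sum_{\rm edges}\bigl(\|r\|-\ip{e_r}{r}\bigr).
\end{equation}
All constants hidden in the rest of this paragraph and the next are independent of $L$ and $\rho$. Consider $u_i=w_i$ on the old points and $u_l=w_j+Le+\beta a$ on the new ones. Every edge vector is then a nonnegative multiple of its label, and \eqref{eq:gadget} is $O(N)$. Hence any $U$ with objective error at most $\epsilon=N$ satisfies
\[
\|U-U^0\|_F^2=O(N),\qquad\sum_{\rm edges}\bigl(\|r\|-\ip{e_r}{r}\bigr)=O(N/\lambda),\qquad\sum_{\rm edges}\|r\|=O(LN).
\]

The component $r_\perp$ of $r$ orthogonal to $e_r$ satisfies $\|r_\perp\|^2\le2\|r\|(\|r\|-\ip{e_r}{r})$. By the Cauchy--Schwarz inequality, $\sum\|r_\perp\|=O(N\sqrt{L/\lambda})=O(N/(L\rho))$. For a link with edge vectors $r=u_l-u_i$ and $r'=u_l-u_j$, we have
\[
\ip{a}{u_i-u_j}-\beta=\ip{a-\tfrac\beta Le}{r'}-\ip{a}{r}+\tfrac\beta L\ip{e}{r'-Le}.
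\]
The first two terms are at most $2\|r'_\perp\|$ and $\|r_\perp\|$ in absolute value. Since $r'-Le=(u_l-u_l^0)-(u_j-u_j^0)$, the absolute values of the third terms sum to $O(N/(L\rho))$. Thus the total residual is $O(N/(L\rho))$.

A sufficiently large constant $L$ makes the residual of $Az=b$ at most $N/(10\rho)$. Finally, $G^2=O(\lambda^2N)$, and so $G^2/\epsilon=O(\rho^4)$.
\end{proof}

\end{document}
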